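# Capacity of Hyperbolic Associative Memory Networks via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Associative Memory Networks (HAMNs) move the modern Hopfield energy to a space of constant negative curvature. Hao, Zhang and Wu (2026) showed that exponentially many random memories on a geodesic shell have disjoint invariant retrieval basins, assuming a softmax domination condition and an inward-pointing condition. We give a shorter proof of this theorem, in both its finite and its asymptotic form. Invariance follows from the convexity of balls, with no Taylor expansion or auxiliary constants, and separation follows from one Gaussian expectation. The softmax condition is not needed, the retrieval field only has to be continuous, and the threshold for the exponent improves from $t^2/4$ to $-\frac14\log(1-t^2)$, which is sharp for the stated separation. For gradient retrieval, Jensen's inequality also verifies the inward condition under an explicit criterion valid in every dimension.

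## 1. Introduction

An associative memory stores each pattern in a region of state space that its retrieval dynamics do not leave (Hopfield, 1982). Sharper energies allow more such regions (Krotov & Hopfield, 2016), and exponential energies allow a number exponential in the dimension (Demircigil et al., 2017; Ramsauer et al., 2021). Hao et al. (2026) carried this construction to hyperbolic space. Their main theorem is a capacity bound for random memories on a shell, given in finite form as their Theorem B.9 and in asymptotic form as their Theorem B.10.

Their proof separates the memories using the density of a spherical coordinate and a Gamma-function estimate. It then bounds the softmax mass of the target memory. Finally, it proves invariance by splitting each basin into an annulus and a core, with a uniform second-order expansion on the annulus.

Most of this estimation can be avoided. Because a ball is convex, a step that starts in the closed ball and lands in its interior still lands in the interior when it is shortened. Compactness then supplies a common step size. This note makes the following contributions:

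- We prove the full capacity theorem from two short statements, Proposition 3.1 and Lemma 3.3. The hypotheses are weaker and the failure probability is smaller than in the original.
- For gradient retrieval, we replace the asymptotic verification of the inward condition (Hao et al., Remark B.12) by one finite inequality, Proposition 3.2.
- Hao et al. also describe exponential growth in the radius at fixed dimension, which they support by a packing upper bound. Our three statements give a matching lower bound for packings, and a nearly matching one for invariant basins.

Labels of the form B.$n$ refer to Hao et al. (2026). None of their results is used in our proofs.

## 2. Preliminaries

### 2.1. Hyperbolic Associative Memory Networks

Let $\mathcal M$ be hyperbolic space of dimension $d\ge2$ and curvature $-c<0$, and put $\kappa=\sqrt c$. Write $d_{\mathcal M}$ for its distance, and $B(x,\rho)$ and $\overline B(x,\rho)$ for open and closed balls. Fix a reference point $p$, an inverse temperature $\theta>0$, and memories $x_1,\dots,x_N$. With $h_i(\xi)=\cosh(\kappa\, d_{\mathcal M}(\xi,x_i))$, the energy and the softmax weights are

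$$
E(\xi)=-\frac1\theta\log\sum_{i=1}^N e^{-\theta h_i(\xi)}+\frac12 d_{\mathcal M}(\xi,p)^2,
\qquad
w_i=\frac{e^{-\theta h_i}}{\sum_j e^{-\theta h_j}} .
$$

A retrieval field $V$ defines the damped update

$$
T_\eta(\xi)=\exp_\xi(\eta V(\xi)),\qquad 0<\eta\le1 .
$$

Any undamped update $\widehat T$, including the concave–convex (CCCP) update of Hao et al., fits this form with $V(\xi)=\log_\xi\widehat T(\xi)$. *Gradient retrieval* is the case $V=-\operatorname{grad}E$.

As in Proposition B.3, a ball $B=B(x_k,\rho)$ is a *one-step invariant basin* if there is $\eta_0\in(0,1]$ such that $T_\eta(\overline B)\subset B$ for all $0<\eta\le\eta_0$. For finitely many basins, the smallest $\eta_0$ serves them all.

### 2.2. One Geometric Primitive: The Law of Cosines

For unit vectors $u,v\in T_q\mathcal M$ and real $a,b$,

$$
\cosh\big(\kappa\, d_{\mathcal M}(\exp_q(au),\exp_q(bv))\big)
=\cosh\kappa a\,\cosh\kappa b-\sinh\kappa a\,\sinh\kappa b\,\langle u,v\rangle. \tag{1}
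$$

Take $\exp_q(bv)=x_i$ and differentiate in $a$. This gives two facts.

**Convexity.** Along a unit-speed geodesic, $h_i''=\kappa^2h_i>0$. Thus $h_i$ is convex along every geodesic.

**Force.** The vector $F_i(\xi):=-\operatorname{grad}h_i(\xi)$ points from $\xi$ toward $x_i$ and has length $\kappa\sinh(\kappa\, d_{\mathcal M}(\xi,x_i))$.

We call $V$ *inward* on $B(x_k,\rho)$ if $\langle V,F_k\rangle>0$ on the boundary sphere. The inward condition of Hao et al., namely $\langle \operatorname{grad}d_{\mathcal M}(\cdot,x_k),V\rangle\le-\mu<0$ on that sphere, implies this.

## 3. Methodology

### 3.1. Invariant Basins from Convexity

**Proposition 3.1** (Inward fields preserve balls). *If $V$ is continuous on $\overline B(x_k,\rho)$ and inward on $B=B(x_k,\rho)$, then $B$ is a one-step invariant basin.*

*Proof.* Consider the compact sets of escaping points

$$
Z_\eta=\{\xi\in\overline B: T_\eta(\xi)\notin B\},\qquad 0<\eta\le1 .
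$$

They decrease as $\eta\downarrow0$. Indeed, for $\xi\in\overline B$ the function $f(\eta)=h_k(\exp_\xi(\eta V(\xi)))$ is convex and $f(0)\le\cosh\kappa\rho$. So if $f(\eta)<\cosh\kappa\rho$, then $f<\cosh\kappa\rho$ on all of $(0,\eta]$.

No point lies in every $Z_\eta$. For interior points this follows from continuity of $f$, and for boundary points from $f'(0)=-\langle V,F_k\rangle<0$. Nested compact sets with empty intersection are eventually empty, so $Z_\eta=\varnothing$ for all small $\eta$. $\square$

### 3.2. The Inward Condition for Gradient Retrieval

Theorems B.9 and B.10 assume inwardness, so the next proposition is not needed to prove them. Its purpose is to remove that assumption for gradient retrieval.

**Proposition 3.2** (An explicit inward criterion). *Let $\rho,\varepsilon>0$. Suppose that the memories lie in $\overline B(p,R)$, that their pairwise distances are at least $2\rho+2\varepsilon$, and that*

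$$
\kappa\sinh\kappa\rho\;>\;R+\rho+\frac{\kappa}{\theta}\coth(\kappa\varepsilon)\log N. \tag{2}
$$

*Then $V=-\operatorname{grad}E$ is inward on every $B(x_k,\rho)$.*

*Proof.* Evaluate everything at a point $\xi$ with $d_{\mathcal M}(\xi,x_k)=\rho$. By Jensen's inequality,

$$
\theta\sum_i w_i(h_i-h_k)=\sum_i w_i\log\frac{w_k}{w_i}\le\log(Nw_k)\le\log N .
$$

For $i\ne k$ we have $d_{\mathcal M}(\xi,x_i)\ge\rho+2\varepsilon$. The identity $\sinh a+\sinh b=\coth\frac{a-b}2\,(\cosh a-\cosh b)$ therefore gives

$$
\|F_i-F_k\|\le\|F_i\|+\|F_k\|\le\kappa\coth(\kappa\varepsilon)\,(h_i-h_k).
$$

Since $V=\log_\xi p+\sum_i w_iF_i$, these two bounds and (2) yield

$$
\|V-F_k\|\le R+\rho+\frac\kappa\theta\coth(\kappa\varepsilon)\log N<\|F_k\| .
$$

Hence $\langle V,F_k\rangle>0$. $\square$

### 3.3. Capacity for Random Memories on a Shell

Let $u_1,\dots,u_N$ be independent uniform unit vectors in $T_p\mathcal M$, let $R>0$, and put $x_i=\exp_p(Ru_i)$. For $t\in(0,1)$ define

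$$
\delta=\kappa^{-1}\operatorname{arcosh}\big(\cosh^2\kappa R-t\sinh^2\kappa R\big),
\quad\text{equivalently}\quad
\sinh\frac{\kappa\delta}2=\sqrt{\frac{1-t}2}\,\sinh\kappa R. \tag{3}
$$

This is the separation $\delta_{d,c}(t)$ of Hao et al. By (1),

$$
d_{\mathcal M}(x_i,x_j)\ge\delta\iff\langle u_i,u_j\rangle\le t. \tag{4}
$$

**Lemma 3.3** (The classical cap bound). *If $u$ is a fixed unit vector and $v$ is uniform on $S^{d-1}$, then $\mathbb P(\langle u,v\rangle>t)\le\frac12(1-t^2)^{(d-1)/2}$.*

*Proof.* Take $u=e_1$ and $v=g/\|g\|$, where $g=(g_1,g')$ is standard Gaussian in $\mathbb R\times\mathbb R^{d-1}$. For $s\ge0$ we have $\mathbb P(g_1>s)\le\frac12e^{-s^2/2}$, by integrating $e^{-(s+y)^2/2}\le e^{-s^2/2}e^{-y^2/2}$ over $y>0$. Put $a=t/\sqrt{1-t^2}$ and condition on $g'$:

$$
\mathbb P(v_1>t)=\mathbb P(g_1>a\|g'\|)
\le\tfrac12\,\mathbb E\,e^{-a^2\|g'\|^2/2}
=\tfrac12(1+a^2)^{-(d-1)/2}
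=\tfrac12(1-t^2)^{(d-1)/2}.\qquad\square
$$

**Theorem 3.4** (Random capacity, finite form). *With probability at least*

$$
1-\frac12\binom N2(1-t^2)^{(d-1)/2}, \tag{5}
$$

*the following hold simultaneously for all $0<\rho<\delta/2$.*

1. *The memories have pairwise distances at least $\delta$, and the balls $B(x_i,\rho)$ are disjoint.*
2. *These balls are one-step invariant basins for every field that is continuous on their closures and inward on each of them.*
3. *They are one-step invariant basins for gradient retrieval if (2) holds with $\varepsilon=\delta/2-\rho$.*

*Proof.* Part 1 follows from (4), Lemma 3.3 and a union bound over pairs. Part 2 is Proposition 3.1. Part 3 follows from Part 2 and Proposition 3.2, since $E$ is smooth. $\square$

**Theorem 3.5** (Random capacity, exponential form). *Fix $K,c,\theta>0$, $t\in(0,1)$, and*

$$
0<\gamma<-\tfrac14\log(1-t^2).
$$

*Let $R=K\sqrt{d-1}$ and $N=\lfloor e^{\gamma(d-1)}\rfloor$. Then the conclusions of Theorem 3.4 hold with probability tending to $1$ as $d\to\infty$. Moreover, for all large $d$, the condition in Part 3 holds for every radius satisfying*

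$$
\frac{2\log d}{\kappa}\le\rho\le\frac\delta2-1. \tag{6}
$$

*For each fixed $\beta\in(0,\frac12)$, this range eventually contains $\rho=\beta\delta$.*

*Proof.* The failure probability in (5) is at most $\big(e^{2\gamma}\sqrt{1-t^2}\big)^{d-1}$, which tends to $0$. By (3), $\delta/2=K\sqrt{d-1}+O(1)$, which proves the last assertion. In the range (6) we have $\varepsilon\ge1$. The right side of (2) is then $O(d)$ uniformly, while the left side is at least $\kappa(d^2-1)/2$. $\square$

*Remark* 3.6 (The original statements are included). Theorem B.9 assumes

$$
\binom N2A\sqrt d\,e^{-(d-3)t^2/2}\le\zeta
$$

and concludes with probability $1-\zeta$. Here $A$ is a constant for which $\mathbb P(\langle u,v\rangle\ge t)\le A\sqrt d\,e^{-(d-3)t^2/2}$ for all $t\in(0,1)$. Letting $t\downarrow0$ shows that any such constant has $A\sqrt d\ge\frac12$. Since $1-t^2\le e^{-t^2}$, the probability (5) is at least $1-\zeta$. Thus Parts 1 and 2 of Theorem 3.4 contain Theorem B.9. Since $t^2/4<-\frac14\log(1-t^2)$, Theorem 3.5 contains Theorem B.10 and its restatement as a capacity bound, Corollary B.11.

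*Remark* 3.7 (The softmax condition). The hypothesis we dropped is $N\le1+e^{\theta\Delta}$, where

$$
\Delta=\cosh\kappa(\delta-\rho)-\cosh\kappa\rho=2\sinh(\kappa\delta/2)\sinh\kappa\varepsilon .
$$

Hao et al. use it to obtain $w_k\ge\frac12$ on the $k$th ball. Invariance does not require this bound, but it remains available under that hypothesis: on the ball, $h_i-h_k\ge\Delta$ for $i\ne k$, so $1/w_k\le1+(N-1)e^{-\theta\Delta}\le2$. Moreover, (2) implies the hypothesis, because it gives $\log N<\theta\sinh\kappa\rho\,\tanh\kappa\varepsilon\le\theta\Delta$. Theorem 3.5 therefore verifies both conditions discussed in Remark B.12.

*Remark* 3.8 (Sharpness of the exponent). If $(\log N)/d\to\gamma\in(0,\infty)$, then $\max_{i<j}\langle u_i,u_j\rangle\to\sqrt{1-e^{-4\gamma}}$ in probability (Cai et al., 2013, Theorem 6). By (4), separation by $\delta$ fails with probability tending to $1$ when $\gamma>-\frac14\log(1-t^2)$. This citation is used nowhere else in the argument.

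### 3.4. Capacity as a Function of the Radius

The upper bounds below are the standard volume count, which appears as Proposition B.4. The lower bounds are additions.

**Corollary 3.9** (Exponential growth in the radius). *Fix $d\ge2$, $c$ and $\theta$, and let $R\to\infty$.*

1. *For fixed $\delta>0$, the largest number of disjoint balls of radius $\delta/2$ inside $B(p,R)$ is $\Theta(e^{(d-1)\kappa R})$. In Euclidean space it is at most $(2R/\delta)^d$.*
2. *One can place $\Omega\big((e^{\kappa R}/R)^{d-1}\big)$ memories on the shell of radius $R$ so that they have disjoint one-step invariant basins for gradient retrieval.*

*Proof.* The number of balls is at most $\operatorname{Vol}B(p,R)/\operatorname{Vol}B(p,\delta/2)$. In Euclidean space this ratio is $(2R/\delta)^d$. In $\mathcal M$ the numerator is proportional to $\int_0^R\sinh^{d-1}(\kappa s)\,ds=O(e^{(d-1)\kappa R})$.

For the lower bounds, suppose $\sigma:=\sinh(\kappa\delta/2)/\sinh\kappa R<1/\sqrt2$ and put $t=1-2\sigma^2$, so that (3) holds. Choose a maximal set of directions with pairwise inner products at most $t$. By maximality, their caps $\{v:\langle u_i,v\rangle>t\}$ cover the sphere. Since $1-t^2\le4\sigma^2$, Lemma 3.3 shows that there are at least $(2\sigma)^{-(d-1)}$ directions. Keep $N=\lceil(2\sigma)^{-(d-1)}\rceil$ of them. By (4), the corresponding shell points are $\delta$-separated.

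For Part 1, apply this construction with $R-\delta/2$ in place of $R$.

For Part 2, put $L=3+\kappa^2(d-1)\coth(\kappa)/\theta$, define $\rho$ by $\kappa\sinh\kappa\rho=LR$, and take $\delta=2\rho+2$. Then $\sigma=\Theta(Re^{-\kappa R})$, so $N$ has the required order. For large $R$ we have $\rho\le R$ and $\log N\le(d-1)\kappa R$. With $\varepsilon=1$, the right side of (2) is thus at most $(L-1)R$, and Propositions 3.2 and 3.1 apply. $\square$

### 3.5. Relation to the Original Proof

Both proofs use a union bound and the law of cosines. The other steps compare as follows.

| Step | Hao et al. (2026) | This note |
|---|---|---|
| Cap probability | Marginal density, monotone integral bound, Gamma-ratio estimate | One Gaussian expectation |
| Softmax mass | A proposition and an extra hypothesis | Not needed |
| Inward implies invariant | $C^1$ field, annulus and core, second-order expansion, four constants | Continuous field, one nested family of compact sets |
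| Gradient field is inward | Asymptotic comparison of single- and double-exponential terms | Jensen's inequality, for all $d$ and $N$ |

We know of no other earlier proof of the capacity theorem. The evident shortcut to the original is to substitute the textbook cap bound $e^{-dt^2/2}$ (Ball, 1997; Tkocz, 2012). That changes only the first row and keeps the threshold $t^2/4$. Its elementary proof also treats small and large $t$ separately, whereas Lemma 3.3 has a single case.

## 4. Related Work

**Associative memories.** The model, the shell distribution, the definition of a basin and the capacity theorem are due to Hao et al. (2026). So is the splitting of the gradient into target, competitor and regularizer terms. The plan of separating random patterns and then finding invariant balls appears in the Euclidean analysis of Ramsauer et al. (2021). Two other recent works study curved state spaces. Wu et al. (2026) prove capacity bounds for a hyperbolic Karcher-flow update. Balasubramanian and Shi (2026) study compactly supported kernels on manifolds and reduce random capacity to a collision problem, obtaining the same birthday exponent on spheres. Both use retrieval rules different from gradient retrieval for $E$.

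**Spherical caps.** The inequality in Lemma 3.3 is known; see Aubrun and Szarek (2017, Section 5.1.2) and Aubrun et al. (2024, Proposition 6). Bounding spherical tails through Gaussian moment generating functions is a standard device, used for example by Dasgupta and Gupta (2003). The maximal-set construction in Corollary 3.9 is the classical Chabauty–Shannon–Wyner argument for spherical codes.

**Invariance and entropy.** Boundary criteria for invariance under a flow go back to Nagumo (1942). Their relation to Euler steps on convex sets is surveyed by Blanchini (1999), and Horváth et al. (2016) study uniform step-size thresholds. The compactness step in Proposition 3.1 is the one familiar from Dini's theorem. The Jensen step in Proposition 3.2 is the usual proof that a distribution on $N$ points has entropy at most $\log N$. Our contribution is the use of these classical tools to replace the estimates in the HAMN analysis.

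## 5. Discussion

The HAMN capacity theorem follows from two facts: spherical caps are small, and hyperbolic balls are convex. For gradient retrieval, inequality (2) also accounts for the size of the basins. The pull of the target grows like $e^{\kappa\rho}$, the regularizer contributes at most $R+\rho$, and at a fixed margin all competitors together contribute $O(\log N)$. A radius of order $\log d$ therefore suffices for exponentially many memories.

Our result shares some limits with the original. It asserts invariance for sufficiently small steps, and does not assert convergence to the stored pattern. The threshold $\eta_0$ comes from compactness and is not given explicitly. For updates other than gradient retrieval, including the CCCP update, inwardness remains a hypothesis.
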